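\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\title{Neural Collapse with More Classes than ReLU Neurons:\\ Reed--Solomon Codes and Steiner Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

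\begin{document}
\maketitle

\begin{abstract}
With a ReLU at the last layer, the supervised contrastive loss (SCL) is minimized by an orthogonal frame, provided that the number of classes $k$ is at most the feature dimension $d$. We determine what replaces this geometry for $k>d$ in the unconstrained features model. Consider balanced data, temperature $\tau=1/(\kappa\sqrt d)$, and $d^{j/2}\ll k\le d^{(j+1)/2}$ with $j\ge2$. For $\kappa\le1.59\ldots$ we find the optimal excess loss, including its leading constant, which is an exponential series cut off at degree $j$. One-hot encoded Reed--Solomon codes attain it, and every global minimizer is asymptotically binary with the overlap distribution of such a code. The restriction on $\kappa$ is unnecessary when $j=2$ or when $k$ is superpolynomial. For $d<k\le2d$ and large $d$, we prove an exact analogue of the Welch bound for non-negative vectors, whose equality cases are the Steiner systems. We also show that the least coherence of $k$ non-negative unit vectors is $(1+o(1))\sqrt k/d$ for $d<k\le 2d$ and $(2+o(1))/\sqrt d$ for $d\ll k\le d^{3/2}$. These results give the low-temperature geometry under arbitrary class imbalance.
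\end{abstract}

\section{Introduction}

Deep classifiers trained past zero error tend to map all examples of a class to one point, and to arrange these points symmetrically \cite{PHD}. This phenomenon, neural collapse (NC), is usually analyzed in the unconstrained features model (UFM), where the last-layer embeddings are free variables \cite{MPP,Fang}. For the supervised contrastive loss (SCL) \cite{Khosla} and balanced data, the optimal arrangement is a regular simplex \cite{Graf}. Kini et al.\ \cite{Kini} added the non-negativity constraint imposed by a final ReLU. They proved that the optimum is then an orthogonal frame (OF), whatever the class sizes.

An OF needs at least as many neurons as classes. Standard uses of SCL have fewer: on ImageNet, \cite{Khosla} apply the loss to $1000$ classes in dimension $128$. Kini et al.\ leave this case open. \emph{Which geometry is optimal when the classes outnumber the ReLU neurons?}

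For cross-entropy without a ReLU, the corresponding question reduces at low temperature to a packing problem on the sphere \cite{Gao,Jiang}. That problem has been solved for $k\le 2d$ \cite{Alcala}, and exact solutions for larger $k$ are rare. We show that with a ReLU the problem can be solved asymptotically for $k=d^\gamma$ with any exponent $\gamma>1$. Although the features range over a continuum, the answers are classical combinatorial objects.

\subsection{Summary of contributions}

\noindent\textbf{Reed--Solomon geometry.} Thm.~\ref{thm:RS} gives the optimal loss and the geometry of all minimizers for $k\gg d$ and temperatures of order $1/\sqrt d$. Asymptotically, each class activates $w$ neurons with equal strength. Two classes share at most $j$ neurons, where $j$ increases by one each time $k$ gains a factor $\sqrt d$.

\smallskip\noindent\textbf{A non-negative Welch bound.} Let $d<k\le2d$ with $d$ large, and define $w$ by $kw(w-1)=d(d-1)$. Thm.~\ref{thm:welch} shows that among any $k$ non-negative unit vectors in $\R^d$, two have inner product at least $1/w$. Equality characterizes Steiner systems.

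\smallskip\noindent\textbf{Arbitrary imbalance.} Thm.~\ref{thm:low} identifies the low-temperature geometry in two regimes. Like the OF, it does not depend on the class sizes.

The table lists the geometries. Here $\kappa=1/(\tau\sqrt d)$, $z_0\approx1.594$, and $n$ is the number of examples.

\begin{center}\small
\begin{tabular}{lllll}
\toprule
Classes & Temperature & Class sizes & Active neurons & Shared neurons\\
\midrule
$d^{j/2}\ll k\le d^{(j+1)/2}$, $j\ge2$ & $\kappa\le z_0$ & equal & $1/(z_0\tau)$ & at most $j$\\
superpolynomial in $d$ & any fixed $\kappa$ & equal & $1/(z_0\tau)$ & Poisson\\
$d\ll k\le d^{3/2}$ & $\kappa>z_0$ & equal & $\sqrt d$ & $0$ or $2$\\
$d\ll k\le d^{3/2}$ & $\kappa\gg\log n$ & arbitrary & $\sqrt d$ & $0$ or $2$\\
$k/d\to\alpha\in(1,2]$ & $\kappa\gg\log n$ & arbitrary & $d/\sqrt k$ & $0$ or $1$\\
\bottomrule
\end{tabular}
\end{center}

\section{Setup}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\one_B$ for the indicator of a set $B$, and $\varphi(z)=e^z-1$. The function $\varphi(z)/z^2$ has a unique minimizer $z_0=1.5936\ldots$ on $(0,\infty)$, with minimum $h_0=1.5441\ldots$. Unless stated otherwise, limits are taken as $d\to\infty$, and $u\ll v$ means $u/v\to0$.

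There are $n$ examples with labels $y_i\in[k]$, where $k\ge2$, and class $c$ has $n_c\ge2$ examples. Put $\beta=1/\tau$. The full-batch SCL of the embeddings $\Hb=[\h_1,\dots,\h_n]\in\R^{d\times n}$ is
\[
\Lc(\Hb)=\sum_{i\in[n]}\frac1{n_{y_i}-1}\sum_{p\ne i,\;y_p=y_i}\log\sum_{\ell\ne i}\exp\big(\beta\,\h_i^\top(\h_\ell-\h_p)\big).
\]
We study the model of \cite{Kini}:
\begin{equation}\label{eq:ufm}
\widehat\Hb\in\arg\min\Lc(\Hb)\quad\text{subject to}\quad\Hb\ge0,\quad\|\h_i\|=1\ \text{ for all } i.\tag{UFM$_+$}
\end{equation}
NC means that $\h_i=\h_p$ whenever $y_i=y_p$. We denote the matrix of class means of $\widehat\Hb$ by $\widehat\M$.

A \emph{code} is a matrix $\M=[\mub_1,\dots,\mub_k]\in\R^{d\times k}$ with non-negative unit columns. The entry $\mu_{ca}$ of $\mub_c$ is the activation of neuron $a$ for class $c$. The symbol $\E$ averages over independent uniform classes $c,c'$, and $\E'$ averages over pairs $c\ne c'$. The \emph{coherence} and the \emph{energy} of a code are
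\[
\rho(\M)=\max_{c\ne c'}\mub_c^\top\mub_{c'},\qquad \En_\beta(\M)=\E'\exp(\beta\mub_c^\top\mub_{c'}).
\]
Let $\rho_+(d,k)$ be the least coherence of a code.

\begin{definition}[Reed--Solomon (RS) code]\label{def:code}
Let $q$ be prime and let $Z\subseteq\F_q$ satisfy $|Z|q\le d$. Identify $Z\times\F_q$ with a set of neurons. An RS code of degree $j$ assigns to the classes distinct polynomials $P_c$ over $\F_q$ of degree at most $j$, and takes $\mub_c$ to be the normalized indicator of $\{(t,P_c(t)):t\in Z\}$.
\end{definition}

This construction is due to Kautz and Singleton \cite{KS}; see also \cite{DeVore}. It accommodates $q^{j+1}$ classes with coherence at most $j/|Z|$. The next definition records its geometry without reference to the algebra.

\begin{definition}[RS geometry]\label{def:geo}
Let $\lambda>0$, $j\in\{1,2,\dots,\infty\}$ and $w=\sqrt{\lambda d}$. A sequence of codes has $\mathrm{RS}(\lambda,j)$ geometry if there are sets $B_c\subseteq[d]$ such that, with $N=|B_c\cap B_{c'}|$,
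\begin{enumerate}
\item[(a)] $\E\|\mub_c-w^{-1/2}\one_{B_c}\|^2\to0$ and $\E'|w\,\mub_c^\top\mub_{c'}-N|\to0$;
\item[(b)] $\E'\binom Nm\to\lambda^m/m!$ for every integer $1\le m\le j$, and $\E'\binom N{j+1}\to0$ if $j<\infty$.
\end{enumerate}
\end{definition}

By inclusion--exclusion, this fixes the limiting distribution of the entries of the Gram matrix:
\[
\Pr(N=i)\to\frac{\lambda^i}{i!}\sum_{m=0}^{j-i}\frac{(-\lambda)^m}{m!},\qquad 0\le i\le j .
\]
For instance, in $\mathrm{RS}(1,2)$ geometry half of the pairs share no neuron and half share two.

\begin{definition}[Steiner system]
An $S(2,w,d)$ is a family of $w$-subsets of $[d]$, called blocks, such that each pair of points lies in exactly one block. Its \emph{Steiner code} consists of the normalized indicators of the blocks.
\end{definition}

\section{SCL with ReLU is minimized by RS geometries}

\subsection{Collapse in every dimension}

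We first reduce \eqref{eq:ufm} to a problem about codes. Define
\[
\Delta(\Hb)=\Lc(\Hb)-\sum_c n_c\log(n_c-1),\qquad
U(\M)=e^{-\beta}\sum_{c\ne c'}\frac{n_cn_{c'}}{n_c-1}\,e^{\beta\mub_c^\top\mub_{c'}}.
\]

\begin{proposition}\label{prop:nc}
For all $d,k,\tau$ and all class sizes, every minimizer of \eqref{eq:ufm} satisfies NC. Moreover,
\begin{gather}
\log\big(1+U(\widehat\M)\big)\le\Delta(\widehat\Hb)\le\min_\M U(\M),\label{eq:sandwich}\\
\rho(\widehat\M)\le\rho_+(d,k)+\tau\log(4kn).\label{eq:coh}
\end{gather}
\end{proposition}

The proof, in Sec.~\ref{app:nc}, adapts the random-representative argument of Awasthi et al.\ \cite{ADK}.

\subsection{The optimal loss and its minimizers}

When $k\gg d$, the best possible root-mean-square inner product between classes has order $1/\sqrt d$. We therefore put the temperature on the same scale.

\begin{theorem}[Minimizers with many classes]\label{thm:RS}
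Fix $\kappa>0$ and let $\tau=1/(\kappa\sqrt d)$. Let all classes have size $n_1$, with $\log n\ll\sqrt d$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $d^{j/2}\ll k\le d^{(j+1)/2}$ for a fixed integer $j\ge2$, and $\kappa\le z_0$;
\item[(ii)] $k\gg d^m$ for every $m$, in which case put $j=\infty$;
\item[(iii)] $d\ll k\le d^{3/2}$ and $\kappa>z_0$, in which case put $j=2$.
\end{enumerate}
Put $\lambda=\kappa^2/z_0^2$ in cases (i) and (ii), and $\lambda=1$ in case (iii). Let $L=\lambda\,\varphi(\kappa/\sqrt\lambda)$. Then
\begin{equation}\label{eq:main}
\Lc(\widehat\Hb)=n\log(n_1-1)+(1+o(1))\,\frac{n(n-n_1)}{n_1-1}\,e^{-1/\tau}\sum_{m=0}^{j}\frac{L^m}{m!},
\end{equation}
and the class means of every sequence of minimizers have $\mathrm{RS}(\lambda,j)$ geometry. For finite $j$, suitable RS codes of degree $j$ attain \eqref{eq:main}.
\end{theorem}

An OF would give \eqref{eq:main} with the sum replaced by $1$. The sum is thus the factor lost by having too few neurons. In cases (i) and (ii) we have $L=h_0\kappa^2$, and in case (iii) the sum equals $(1+e^{2\kappa})/2$.

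The proof is in Sec.~\ref{app:RS}. It expands the exponential over sets of neurons:
\begin{equation}\label{eq:expand}
e^{\beta\mub_c^\top\mub_{c'}}=\prod_{a\in[d]}(1+\varphi_a)=\sum_{m\ge0}e_m,\qquad
\varphi_a=\varphi(\beta\mu_{ca}\mu_{c'a}),\qquad e_m=\sum_{|A|=m}\prod_{a\in A}\varphi_a.
\end{equation}
Because of the ReLU, every term is non-negative. We show that $\E'e_m$ is asymptotically at least $(h_0\kappa^2)^m/m!$ once $k\gg d^{m/2}$. In case (i), an RS code meets this bound for all $m\le j$ at once, and it has $e_m=0$ for $m>j$. Case (iii) reduces to $\kappa=z_0$ through a scalar inequality.

\begin{remark}
For $k=d^\gamma$ and $\kappa\le z_0$, the optimal energy is a step function of $\gamma>1$, with jumps at $3/2,2,5/2,\dots$. The number $1/(z_0\tau)$ of active neurons depends only on the temperature. For orientation, $d=128$, $k=1000$ and $\tau=0.1$ correspond to $j=2$, $\kappa\approx0.88$ and about six active neurons. The theorem gives no error bound at this size.
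\end{remark}

\section{Low temperature and arbitrary imbalance}

By \eqref{eq:coh}, low-temperature minimizers are nearly optimal packings in the non-negative orthant, whatever the class sizes. We now identify these packings.

\subsection{When is a Steiner system the minimizer?}

Without a ReLU, up to $2d$ classes fit with no positive inner products. With a ReLU, a single class beyond $d$ forces coherence $1/\sqrt d$.

\begin{theorem}[Non-negative Welch bound]\label{thm:welch}
If $k>d$, then $\rho_+(d,k)\ge1/\sqrt d$. Further, there is an absolute constant $d_0$ with the following property. Let $2\le d<k\le2d$, and suppose that $d\ge d_0$, or $k\le d+\sqrt d$, or $k=2d$. Let $w>1$ be the real number with
\[
kw(w-1)=d(d-1).
\]
Then every code has $\rho(\M)\ge1/w$. Equality holds if and only if $w$ is an integer and $\M$ is the Steiner code of an $S(2,w,d)$.
\end{theorem}

For binary vectors of a common weight, this is the classical count of pairs of points \cite{Johnson}. For real vectors, the obstacle is that a class can concentrate on one neuron and cover no pairs at all. This is why the bound fails for $k\le d$. The proof in Sec.~\ref{app:welch} establishes an inequality for arbitrary weights on the classes, and then excludes concentrated classes by giving them smaller weight.

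\begin{corollary}
Let $(d,k)$ be as in Thm.~\ref{thm:welch}, suppose that an $S(2,w,d)$ exists, and fix any class sizes. Then every limit point of $\widehat\M$ as $\tau\to0$ is a Steiner code. Also, for every integer $q\ge2$ we have $\rho_+(q^2,q^2+q)\ge1/q$, with equality if and only if a projective plane of order $q$ exists.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:coh} and Thm.~\ref{thm:welch}. For the second, an $S(2,q,q^2)$ is an affine plane of order $q$, which exists exactly when a projective plane of order $q$ does.
\end{proof}

For example, $132$ classes on $121$ neurons approach the lines of an affine plane of order $11$. A formula for $\rho_+(d,k)$ valid for all $d$ and $k$ would decide which orders of projective planes exist, a long-standing open problem.

\subsection{The geometry in all large dimensions}

The asymptotic answer needs no exact design.

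\begin{theorem}[Low-temperature minimizers]\label{thm:low}
We have
\[
\rho_+(d,k)=\begin{cases}(1+o(1))\,\sqrt k/d,& d<k\le2d,\\[2pt] (2+o(1))/\sqrt d,& d\ll k\le d^{3/2}.\end{cases}
\]
Any sequence of codes with $\rho(\M)=(1+o(1))\rho_+(d,k)$ has $\mathrm{RS}(1/\alpha,1)$ geometry if $k/d\to\alpha\in(1,2]$, and $\mathrm{RS}(1,2)$ geometry if $d\ll k\le d^{3/2}$. This applies to the minimizers of \eqref{eq:ufm}, for arbitrary class sizes, whenever $\tau\sqrt d\log n\to0$.
\end{theorem}

The proof is in Sec.~\ref{app:low}. The geometric conclusion needs $\alpha>1$. Indeed, for $k=d+1$ the coordinate vectors together with $\one/\sqrt d$ form an optimal code.

\section{More Related Work}

\noindent\textbf{Neural collapse.} The closest work is \cite{Kini}, which solves \eqref{eq:ufm} for $d\ge k$. Without a ReLU, the landscape of SCL for $d>k$ is studied in \cite{BT}, and contrastive optima under imbalance in \cite{Nguyen,Vock}. For cross-entropy, Lu and Steinerberger \cite{LS} obtain equidistribution when $d$ is fixed and $k\to\infty$. Gao et al.\ \cite{Gao} and Jiang et al.\ \cite{Jiang} relate the many-class problem to optimal packings, and Alcala et al.\ \cite{Alcala} classify its solutions for $d+2\le k\le2d$. These cross-entropy results do not impose non-negativity.

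\smallskip\noindent\textbf{Codes and frames.} The extremal role of designs and RS codes among \emph{discrete} codes is classical \cite{Johnson,Delsarte}. In particular, Cohn and Zhao \cite{CZ} show that RS codes are universally optimal in Hamming space. There the alphabet and the length are prescribed. Here the competitors are all non-negative real vectors, so binarity and the number of active neurons are conclusions.

Several of our tools are borrowed. Bounding pair sums by norms of tensor moments goes back to Welch \cite{Welch}. The bound $1/\sqrt d$ applies Rankin's argument \cite{Rankin} after a quadratic lift, as in \cite{CHS}. Lemma~\ref{lem:var} and the inequality in the case $k=2d$ of Thm.~\ref{thm:welch} are forms of the degree-two bound of \cite{DGS}. To our knowledge, the sharp bounds on the terms of \eqref{eq:expand}, the bound of Thm.~\ref{thm:welch} throughout $d<k\le2d$, and the resulting geometries are new.

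\section{Concluding remarks}

When classes outnumber neurons, the OF gives way to sparse binary codes with the intersection pattern of low-degree polynomials. Some ranges remain open. Thm.~\ref{thm:RS} assumes balanced data. It does not cover $\kappa>z_0$ for $3\le j<\infty$, or the transitions where $k$ exceeds $d^{j/2}$ by only a constant factor. Thm.~\ref{thm:low} leaves open the constant for $k/d\to\alpha\in(2,\infty)$, and we have not computed $d_0$. All results concern global minimizers of the full-batch model. Whether mini-batch training of a deep network reaches them is a separate question, which we have not tested.

\appendix

\noindent\textbf{Additional notation.} The \emph{mass} of a set of entries is the sum of their squares divided by the number of classes, so a code has mass $1$. We write $g=\sqrt d\,\mub_c^\top\mub_{c'}$ and $p_a=\E\mu_{ca}^2$, and $\Var'$ for variance under $\E'$. For any function $F(c,c')\ge0$,
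\begin{equation}\label{eq:diag}
\E'F\ge\E F-\tfrac1k\max_cF(c,c).
\end{equation}
Together with Cauchy--Schwarz, this gives for any vectors $\x_c\in\R^d$
\begin{equation}\label{eq:cs}
\E'\sum_ax_{ca}^2x_{c'a}^2\ \ge\ \sum_a(\E x_{ca}^2)^2-\frac1k\max_c\|\x_c\|_4^4\ \ge\ \frac{(\E\|\x_c\|^2)^2}{d}-\frac1k\max_c\|\x_c\|_4^4 .
\end{equation}

\section{Proof of Prop.~\ref{prop:nc}}\label{app:nc}

Let $y_i=c$, and let $\mathbf a_i$ be the mean of the other embeddings of class $c$. The $i$-th summand of $\Lc$ equals $\log\sum_{\ell\ne i}e^{\beta\h_i^\top(\h_\ell-\mathbf a_i)}$. By Jensen's inequality, the terms with $y_\ell=c$ sum to at least $n_c-1$. Also $\h_i^\top\mathbf a_i\le1$, with equality for all $i$ only under NC. Hence
\[
\Lc(\Hb)\ge\sum_i\log\Big(n_{y_i}-1+\sum_{\ell:\,y_\ell\ne y_i}e^{\beta(\h_i^\top\h_\ell-1)}\Big),
\]
and the inequality is strict if NC fails. Choose $\mub_c$ uniformly among the embeddings of class $c$, independently for each class. By concavity of the logarithm, the right side is at least the expectation of
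\[
\sum_cn_c\log\Big(n_c-1+\sum_{c'\ne c}n_{c'}e^{\beta(\mub_c^\top\mub_{c'}-1)}\Big).
\]
This is the loss of the feasible point $\h_i=\mub_{y_i}$. So every minimizer satisfies NC.

Under NC we have $\Delta=\sum_cn_c\log(1+u_c)$, where $u_c\ge0$ and $\sum_cn_cu_c=U$. Thus $\log(1+U)\le\Delta\le U$, which gives \eqref{eq:sandwich}.

Every code satisfies $e^{\beta(\rho(\M)-1)}\le U(\M)\le2kn\,e^{\beta(\rho(\M)-1)}$. If $\min U\le1$, then \eqref{eq:sandwich} gives $U(\widehat\M)\le2\min U$, and \eqref{eq:coh} follows. If $\min U>1$, then the right side of \eqref{eq:coh} exceeds $1$. \qed

\section{Proof of Thm.~\ref{thm:RS}}\label{app:RS}

Throughout this section, $\beta=\kappa\sqrt d$ and $L_0=h_0\kappa^2$.

\subsection{A lower bound for each order}

\begin{lemma}\label{lem:order}
Fix $m\ge1$, and suppose that $k\gg d$ and $k\gg d^{m/2}$. Let $\x_c\ge0$ satisfy $\|\x_c\|\le1$, $\E\|\x_c\|^2\to1$ and $\E'e^{\beta\x_c^\top\x_{c'}}\le C$ for a constant $C$. Define $e_m$ from these vectors as in \eqref{eq:expand}. Then $\liminf\E'e_m\ge L_0^m/m!$.
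\end{lemma}

\begin{proof}
Setting entries to zero can only decrease $e_m$ and the energy. Fix a large $T\ge z_0$ and a small $\eta>0$.

\emph{Removing large entries.} Let $\delta$ be the mass of the entries with $\beta x_{ca}^2>T$. For $\xi\ge T$ we have $\varphi(\xi)\ge\xi^2\varphi(T)/T^2$. Applying \eqref{eq:cs} to these entries gives
\[
C\ge\E'e_1\ge\frac{\varphi(T)}{T^2}\,\kappa^2\Big(\delta^2-\frac dk\Big).
\]
So $\delta\le\delta_T+o(1)$, where $\delta_T\to0$ as $T\to\infty$. Set these entries to zero. By convexity of $\varphi$, every class now satisfies
\begin{equation}\label{eq:self}
\sum_a\varphi(\beta x_{ca}^2)\le\beta\varphi(T)/T=O(\sqrt d).
\end{equation}

\emph{Removing overused neurons.} Put $\Lambda_a=\E\varphi_a$. By \eqref{eq:diag} and \eqref{eq:self}, $\sum_a\Lambda_a\le C+o(1)$. So only $O(1)$ neurons have $\Lambda_a>\eta^2$. Set their entries to zero, which removes mass $O(T/\beta)=o(1)$. For the resulting vectors, $\varphi(\xi)\ge h_0\xi^2$ gives
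\begin{equation}\label{eq:Lambda}
\Lambda:=\sum_a\Lambda_a\ge h_0\beta^2\sum_a(\E x_{ca}^2)^2\ge L_0(1-\delta_T)^2-o(1).
\end{equation}

\emph{Tensor inequality.} Let $\psi_{ca}=\big((\sqrt\beta x_{ca})^i/\sqrt{i!}\big)_{i\ge1}\in\ell_2$ and $\sigma_a=\E\psi_{ca}$. Then $\varphi_a=\langle\psi_{ca},\psi_{c'a}\rangle$ and $\|\sigma_a\|^2=\Lambda_a$. The numbers $b_{ca}=\langle\psi_{ca},\sigma_a\rangle$ lie in $[0,\varepsilon]$, where $\varepsilon=\eta\sqrt{\varphi(T)}$, and $\E\sum_ab_{ca}=\Lambda$.

Let $\sum^*$ denote summation over ordered tuples of distinct neurons $a_1,\dots,a_m$. The tensors $\sigma_{a_1}\otimes\dots\otimes\sigma_{a_m}$ have total squared norm at most $\Lambda^m$. Cauchy--Schwarz against them yields
\[
m!\,\E e_m={\sum}^*\big\|\E\,\psi_{ca_1}\otimes\dots\otimes\psi_{ca_m}\big\|^2\ge\Lambda^{-m}\Big(\E\,{\sum}^*b_{ca_1}\cdots b_{ca_m}\Big)^2 .
\]
Sum over one index at a time. Each sum omits fewer than $m$ terms, so $\sum^*b_{ca_1}\cdots b_{ca_m}\ge(\sum_ab_{ca}-m\varepsilon)_+^m$. Jensen's inequality now gives
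\[
m!\,\E e_m\ge\Lambda^{-m}(\Lambda-m\varepsilon)_+^{2m}\ge(\Lambda-2m\varepsilon)_+^m .
\]
By \eqref{eq:diag} and \eqref{eq:self}, replacing $\E$ by $\E'$ costs $O(d^{m/2}/k)=o(1)$. Insert \eqref{eq:Lambda}, and let $d\to\infty$, then $\eta\to0$, then $T\to\infty$.
\end{proof}

\subsection{Near-equality forces RS geometry}

\begin{lemma}\label{lem:flat}
Suppose that a sequence of codes and numbers $w>0$ satisfy $d\sum_ap_a^2\to1$ and, for every $\eta\in(0,1)$,
\[
d\;\E\sum_a\mu_{ca}^2\mu_{c'a}^2\,\one\{|w\mu_{ca}\mu_{c'a}-1|>\eta\}\to0 .
\]
Then there are $\eta_d\to0$ such that the entries outside the sets $B_c=\{a:|w\mu_{ca}^2-1|\le\eta_d\}$ have mass $o(1)$. Consequently, $\E\|\mub_c-w^{-1/2}\one_{B_c}\|^2\to0$.
\end{lemma}

\begin{proof}
For $p_a>0$, let $\nu_a$ be the law of $\sqrt w\,\mu_{ca}$ when $c$ is drawn with probability proportional to $\mu_{ca}^2$. Let $\pi_a$ be the probability that two independent samples $u,v$ from $\nu_a$ satisfy $|uv-1|>\eta$. The hypothesis says that $\sum_adp_a^2\pi_a\to0$. Since $\sum_ap_a=1$,
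\[
\Big(\sum_a|dp_a^2-p_a|\Big)^2\le\sum_ap_a^2\,\sum_a(dp_a-1)^2=\Big(d\sum_ap_a^2\Big)\Big(d\sum_ap_a^2-1\Big)\to0 .
\]
Hence $\sum_ap_a\pi_a\to0$. If $u^2$ and $v^2$ both exceed $1+\eta$, or both lie below $1-\eta$, then $|uv-1|>\eta$. So $\pi_a\ge\frac12\nu_a\{|u^2-1|>\eta\}^2$, and Jensen's inequality gives $\sum_ap_a\nu_a\{|u^2-1|>\eta\}\to0$. This sum is the mass of the entries with $|w\mu_{ca}^2-1|>\eta$. Let $\eta=\eta_d$ tend to zero slowly. The last claim holds because $\mu_{ca}=(1+o(1))w^{-1/2}$ uniformly on the sets $B_c$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $\kappa>0$ and $j\in\{2,3,\dots,\infty\}$, and suppose that $k\gg d^{m/2}$ for every integer $m\le j$. Then every sequence of codes satisfies $\liminf\En_\beta\ge\sum_{m=0}^jL_0^m/m!$. If $\En_\beta$ converges to this bound, the codes have $\mathrm{RS}(\kappa^2/z_0^2,j)$ geometry.
\end{lemma}

\begin{proof}
We may assume that the energies are bounded. The lower bound then follows from \eqref{eq:expand} and Lemma~\ref{lem:order}. If it is attained in the limit, then
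\begin{equation}\label{eq:tight}
\E'e_m\to L_0^m/m!\quad(m\le j),\qquad \E'e_{j+1}\to0\quad(\text{if }j<\infty).
\end{equation}

Write $\xi_a=\beta\mu_{ca}\mu_{c'a}$. By \eqref{eq:cs},
\[
L_0+o(1)=\E'\sum_a\varphi(\xi_a)\ge h_0\,\E'\sum_a\xi_a^2\ge L_0\Big(d\sum_ap_a^2-\frac dk\Big)\ge L_0-o(1).
\]
So $d\sum_ap_a^2\to1$ and $\E'\sum_a(\varphi(\xi_a)-h_0\xi_a^2)\to0$. Outside any neighbourhood of $z_0$, the function $\varphi(\xi)/\xi^2-h_0$ is bounded below by a positive constant. Therefore $\E'\sum_a\xi_a^2\one\{|\xi_a/z_0-1|>\eta\}\to0$ for every $\eta>0$. Passing to $\E$ adds at most $\beta^2/k=o(1)$. Thus Lemma~\ref{lem:flat} applies with $w=\beta/z_0=\sqrt{\lambda d}$, where $\lambda=\kappa^2/z_0^2$.

Let $\x_c$ be the restriction of $\mub_c$ to $B_c$, and let $\tilde e_m\le e_m$ be the terms of \eqref{eq:expand} for these vectors. Lemma~\ref{lem:order} applies to them, so \eqref{eq:tight} also holds for $\tilde e_m$. Uniformly over pairs, $\tilde e_m=(1+o(1))\varphi(z_0)^m\binom Nm$. Since $L_0/\varphi(z_0)=\lambda$, this proves Def.~\ref{def:geo}(b).

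The energy of the $\x_c$ has the same limit as that of the $\mub_c$. Hence
\[
0\le\beta\,\E'(\mub_c^\top\mub_{c'}-\x_c^\top\x_{c'})\le\E'\big(e^{\beta\mub_c^\top\mub_{c'}}-e^{\beta\x_c^\top\x_{c'}}\big)\to0 .
\]
Finally, $w\,\x_c^\top\x_{c'}=(1+o(1))N$ and $\E'N=O(1)$. This completes Def.~\ref{def:geo}(a).
\end{proof}

\subsection{Two inequalities for $\kappa>z_0$}

\begin{lemma}\label{lem:var}
Suppose that $k\to\infty$, that $\E'g=O(1)$, and that a set of $d'$ neurons carries mass $1-o(1)$. Then $\Var'g\ge(1-o(1))\,d/d'-d/k$.
\end{lemma}

\begin{proof}
Let $\bar\mub$ and $\Sigma$ be the mean and covariance of $\mub_c$. Then $\|\bar\mub\|^2=\E g/\sqrt d\to0$. So the diagonal entries of $\Sigma$ on the $d'$ neurons sum to $1-o(1)$. Under $\E$,
\[
\Var g=d\big(\|\Sigma+\bar\mub\bar\mub^\top\|_F^2-\|\bar\mub\|^4\big)\ge d\|\Sigma\|_F^2\ge(1-o(1))\,d/d'.
\]
Apply \eqref{eq:diag} to $F=(g-\E'g)^2\le d$.
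\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\kappa>z_0$ and $\theta=\varphi(2\kappa)/\varphi(2z_0)$. There is $b>0$ such that
\[
\varphi(\kappa t)\ge\theta\,\varphi(z_0t)+b\,t(t-2)\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
Let $R(t)=\varphi(\kappa t)-\theta\varphi(z_0t)$, $b=R'(2)/2$ and $D(t)=R(t)-bt(t-2)$. Then $D(0)=D(2)=D'(2)=0$. The functions $z/(1-e^{-2z})$ and $z\coth z$ increase on $(0,\infty)$, so
\begin{align*}
2b&=\varphi(2\kappa)\Big(\frac{\kappa}{1-e^{-2\kappa}}-\frac{z_0}{1-e^{-2z_0}}\Big)>0,\\
D'(0)&=R'(0)+R'(2)=\varphi(2\kappa)\,(\kappa\coth\kappa-z_0\coth z_0)>0 .
\end{align*}
The function $D'''(t)=\kappa^3e^{\kappa t}-\theta z_0^3e^{z_0t}$ has one real zero, which is simple. By Rolle's theorem, $D$ has at most four real zeros counted with multiplicity, and so at most three in $(0,\infty)$. Their number is even, because $D$ is positive just to the right of $0$ and for large $t$. The double zero at $2$ is therefore the only one, and $D\ge0$ on $[0,\infty)$.
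\end{proof}

\subsection{Constructions and conclusion}

Let $w=\sqrt{\lambda d}$, let $q$ be the least prime with $q\ge d/w$, and let $w'=\lfloor d/q\rfloor$. By the prime number theorem, $w'/w\to1$ and $w'/q\to\lambda$.

In cases (i) and (iii) we have $\lambda\le1$. Hence $w'\le\sqrt d\le q$ and $k\le q^{j+1}$. Take an RS code with $|Z|=w'$, formed from $k$ uniformly random distinct polynomials of degree at most $j$. The difference of two of them is a uniform non-zero polynomial. It vanishes at $m$ given points with probability at most $q^{-m}$ if $m\le j$, and never if $m>j$. By \eqref{eq:expand}, the expected energy is at most
\[
\sum_{m=0}^j\frac1{m!}\Big(\frac{w'\varphi(\beta/w')}{q}\Big)^m\ \longrightarrow\ \En^*:=\sum_{m=0}^j\frac{L^m}{m!}.
\]
In case (ii), use the graphs of independent uniformly random functions $[w']\to\F_q$. The same bound holds with $j=\infty$. In every case, $\min_\M\En_\beta\le\En^*+o(1)$.

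Now take any codes with $\En_\beta\le\En^*+o(1)$. We claim that $\En_\beta\to\En^*$ and that they have $\mathrm{RS}(\lambda,j)$ geometry. In cases (i) and (ii), $L=L_0$ and the claim is Lemma~\ref{lem:rigid}.

In case (iii), Lemma~\ref{lem:var} gives $\E'g(g-2)\ge\Var'g-1\ge-o(1)$. Apply Lemma~\ref{lem:scalar}, and then Lemma~\ref{lem:rigid} with $z_0$ in place of $\kappa$. Using $\varphi(z)+\varphi(z)^2/2=\varphi(2z)/2$, we obtain
\[
\En_\beta-1\ \ge\ \theta\big(\En_{z_0\sqrt d}-1\big)-o(1)\ \ge\ \frac{\theta\varphi(2z_0)}2-o(1)=\En^*-1-o(1).
\]
Both inequalities are therefore asymptotically tight. Tightness of the second gives $\mathrm{RS}(1,2)$ geometry by Lemma~\ref{lem:rigid}. This proves the claim.

For balanced data, $U=\frac{n(n-n_1)}{n_1-1}e^{-\beta}\En_\beta$. Since $\log n\ll\sqrt d$, we have $\min U\to0$. By \eqref{eq:sandwich}, both $U(\widehat\M)$ and $\Delta(\widehat\Hb)$ equal $(1+o(1))\min U$. The claim thus applies to $\widehat\M$, which gives its geometry and \eqref{eq:main}. The constructed codes attain \eqref{eq:main} because $\Delta\le U$ under NC. \qed

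\section{Proof of Thm.~\ref{thm:welch}}\label{app:welch}

Suppose that $\rho(\M)\le1/w$, where for now $w>0$ is arbitrary. Put $\x_c=\sqrt w\,\mub_c$ and $G_{cc'}=\x_c^\top\x_{c'}$. Then $G_{cc}=w$, and $G_{cc'}\in[0,1]$ for $c\ne c'$. Let $\y_c=(x_{ca}^2)_a$, so that $\y_c^\top\y_{c'}\le G_{cc'}^2$.

\medskip\noindent\textbf{Step 1: $k>d$ implies $w^2\le d$.} We use the following consequence of the Perron--Frobenius theorem. If a positive semidefinite matrix has non-positive off-diagonal entries, then the kernel of each irreducible block is trivial or is spanned by a positive vector.

The vectors $\mathbf v_c=\y_c-\frac wd\one$ are orthogonal to $\one$. Their Gram matrix therefore has nullity at least $k-d+1\ge2$. Its off-diagonal entries are $\y_c^\top\y_{c'}-w^2/d\le1-w^2/d$. If $w^2>d$, they are all negative and the matrix is irreducible, a contradiction. This proves $\rho_+(d,k)\ge1/\sqrt d$.

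From now on, $kw(w-1)=d(d-1)$ and $d<k\le2d$. It suffices to show that the $\x_c$ are the indicators of the blocks of an $S(2,w,d)$, since the code of such a system has $k$ columns and coherence exactly $1/w$. Define
\[
r=\frac{kw}d=\frac{d-1}{w-1},\qquad\gamma=\frac{2w}r-1 .
\]
Step 1 and $k\le2d$ give
\[
w+1\le r\le2w,\qquad 0\le\gamma<1,\qquad w^2\le d\le2w^2,\qquad k-d=\frac{d(r-w)}w\ge w .
\]

\noindent\textbf{Step 2: a weighted inequality.} Take weights $f_c\ge0$ with $\sum_cf_c=k$, and set
\[
C=\sum_cf_c\x_c\x_c^\top,\quad m_a=C_{aa},\quad\s=\sum_cf_c\x_c,\quad S=\|\s\|^2,\quad D=C-\frac{\s\s^\top}{r^2}-(r-1)I .
\]
Let $K=2/(kr^2)-1/r^4$. It is positive, because $d<rw$ implies $k<r^2$. We use three inequalities:
\begin{equation}\label{eq:three}
\|C\|_F^2\le S+w(w-1)\sum_cf_c^2,\qquad\s^\top C\s\ge\frac{S^2}k,\qquad S^2\ge2dr^2S-d^2r^4 .
\end{equation}
The first follows from $G_{cc'}^2\le G_{cc'}$ for $c\ne c'$. The second is Cauchy--Schwarz for $S=\sum_cf_c\x_c^\top\s$. Since $\operatorname{tr}C=dr$, the first two give
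\[
\|D\|_F^2\le w(w-1)\sum_cf_c^2+S-KS^2-2(r-1)\Big(dr-\frac S{r^2}\Big)+d(r-1)^2 .
\]
Insert the third, together with the identities
\[
Kdr^2=\frac{rw+r-1}{r^2},\qquad\sum_cf_c^2=k+\sum_c(f_c-1)^2,\qquad kw(w-1)=dr(w-1).
\]
The coefficient of $S$ becomes $-\gamma$, and the constant term becomes $d(2rw-r^2)=\gamma dr^2$. Put $J_a=s_a^2-2rm_a+r^2$, so that $\sum_aJ_a=S-dr^2$. We have shown that
\begin{equation}\label{eq:key}
\|D\|_F^2+\gamma\sum_aJ_a\le w(w-1)\sum_c(f_c-1)^2 .
\end{equation}

\noindent\textbf{Step 3: one neuron.} Let $t=x_{ca}$ be the largest entry at neuron $a$. We claim that
\begin{equation}\label{eq:J}
J_a\ge0\quad\text{if }t\le1\text{ or }f_ct^2\le r/2 .
\end{equation}
If $t\le1$, then $s_a\ge m_a$ and $J_a\ge(m_a-r)^2$. Otherwise write $m_a=f_ct^2+m'$. All other entries at $a$ are at most $1/t$, so $s_a\ge t(f_c+m')$. Hence $s_a^2\ge2r(f_c+m')-r^2/t^2$. This gives $J_a\ge r(t^2-1)(r/t^2-2f_c)$, as required.

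\medskip\noindent\textbf{Step 4: if $d\ge d_0$ and $\gamma>0$, all entries satisfy $x_{ca}^2\le w/4$.} The error terms in this step are uniform in $k$ and in the code. Call an entry \emph{heavy} if $x_{ca}^2>w/4$, and call its class and its neuron heavy too. For $w>4$, a neuron has at most one heavy entry. Suppose that there are $b\ge1$ heavy classes. Then there are at least $b$ heavy neurons. Let $\mathcal I$ be the set of the $k'=k-b$ other classes, and let $d'$ be the number of non-heavy neurons. Then $k'\ge k-d+d'\ge w+d'$.

\emph{Most classes are not heavy.} We have $\|\sum_{\mathcal I}\x_c\|^2\le k'^2+k'w\le2k'^2$. At heavy neurons, the classes in $\mathcal I$ have entries at most $2/\sqrt w$. The squares of these entries therefore sum to at most $(2/\sqrt w)\sqrt{2d}\,k'=o(k'w)$. Cauchy--Schwarz on the other $d'$ neurons gives
\[
(1-o(1))\,k'^2w^2\le d'\Big\|\sum_{\mathcal I}\y_c\Big\|^2\le d'\Big(k'^2+\frac{k'w^2}4\Big)\le k'^2\Big(d'+\frac{w^2}4\Big).
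\]
So $d'\ge(\frac34-o(1))w^2$. With $u=d/k$ we have $w^2=(u^2+o(1))k$, and thus
\[
k'/k\ge1-u+\tfrac34u^2-o(1)\ge\tfrac23-o(1).
\]
In particular, $k/k'\le1.6$ for large $d$.

\emph{Choice of weights.} Give weight $1-\gamma$ to the heavy classes, and weight $1+\gamma b/k'\le1.6$ to the others. Then $\sum_c(f_c-1)^2=\gamma^2bk/k'$, so the right side of \eqref{eq:key} is at most $1.6\gamma^2w^2b$. The left side is at least $\sum_a\Gamma_a$, where $\Gamma_a=D_{aa}^2+\gamma J_a$. By \eqref{eq:J}, $\Gamma_a\ge0$ at non-heavy neurons. To reach a contradiction, we show that $\Gamma_a>1.6\gamma^2w^2$ at each heavy neuron.

At such a neuron, $m_a=(1-\gamma)t^2+m'$ with $w/4<t^2\le w$, and $s_a\ge tm'$. If $m'\ge10\sqrt w$, then for large $d$,
\[
J_a\ge\tfrac w4m'^2-4wm'-w^2\ge2w^2,
\]
and so $\Gamma_a\ge2\gamma w^2>1.6\gamma^2w^2$.

If $m'<10\sqrt w$, put $\theta=1-\gamma$ and $\alpha=r/w=2/(1+\gamma)$. Then $m_a\le(\theta+o(1))w$. Also $-D_{aa}\ge r-1-m_a\ge(\alpha-\theta-o(1))w$, where $\alpha-\theta\ge2\sqrt2-2>0$. Therefore
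\begin{align*}
\frac{\Gamma_a}{w^2}&\ge(\alpha-\theta)^2+\gamma\alpha(\alpha-2\theta)-o(1)\\
&=\frac4{1+\gamma}+2(1+\gamma)-5+\gamma^2-o(1)\ \ge\ 4\sqrt2-5+\gamma^2-o(1).
\end{align*}
Since $4\sqrt2-5>0.65$, this exceeds $1.6\gamma^2$ for large $d$. So there are no heavy entries.

\medskip\noindent\textbf{Step 5: if $k\le d+\sqrt d$, all entries are $0$ or $1$.} Here $w(w-1)\ge d-\sqrt d$, so Step 1 forces $w^2=d$. Then $w=k-d$ is an integer, and $w\ge2$. The Gram matrix in Step 1 has non-positive off-diagonal entries and nullity at least $3$. It therefore has three singular irreducible blocks. In each of them, a positive combination of the $\y_c$ equals $\one$. So at any neuron $a$, each of the three contains a class with $x_{ca}>0$.

Classes in different irreducible blocks satisfy $\sum_ax_{ca}^2x_{c'a}^2=1$ and $\sum_ax_{ca}x_{c'a}\le1$. Any non-zero product $x_{ca}x_{c'a}$ between them thus equals $1$. The three entries at neuron $a$ have pairwise products $1$, so each equals $1$. Any other positive entry at $a$ has product $1$ with one of these three, so it also equals $1$.

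\medskip\noindent\textbf{Step 6: conclusion.} Take $f_c=1$ for all $c$. Under each hypothesis of the theorem, $\gamma J_a\ge0$ for all $a$. This follows from $\gamma=0$ if $k=2d$, and from \eqref{eq:J} with Step 4 or Step 5 otherwise. The right side of \eqref{eq:key} is zero. Hence $D=0$ and all three inequalities in \eqref{eq:three} are equalities. That is,
\[
G_{cc'}\in\{0,1\}\ \ (c\ne c'),\qquad S=dr^2,\qquad\x_c^\top\s=S/k=rw .
\]
Let $x_{ca}>0$. Every other class that is active at $a$ has inner product $1$ with $\x_c$. Computing $(C\x_c)_a$ from the definition of $C$, and again from $D=0$, gives
\[
s_a+(w-1)x_{ca}=(r-1)x_{ca}+s_aw/r .
\]
Since $r>w$, we get $x_{ca}=s_a/r$, and so $m_a=s_a^2/r$. Now $D_{aa}=0$ forces $s_a=r$. Thus all entries are $0$ or $1$, and $C=(r-1)I+\one\one^\top$. Each class has $w$ active neurons, and each pair of neurons is active in exactly one class. This is an $S(2,w,d)$. \qed

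\section{Proof of Thm.~\ref{thm:low}}\label{app:low}

\noindent\textbf{Optimal coherence.} For $d<k=O(d)$, let $q$ be the least prime with $q\ge\sqrt k$. An RS code of degree $1$ with $|Z|=\lfloor d/q\rfloor$ has coherence at most $(1+o(1))\sqrt k/d$. For $k\le2d$, Thm.~\ref{thm:welch} gives the matching lower bound.

For $d\ll k\le d^{3/2}$, let $q$ be the least prime with $q\ge\sqrt d$. An RS code of degree $2$ with $|Z|=\lfloor d/q\rfloor$ has coherence at most $(2+o(1))/\sqrt d$. For any code this good, $g$ lies in $[0,2+o(1)]$ on distinct pairs, and $\Var'g\ge1-o(1)$ by Lemma~\ref{lem:var}. The only law on $[0,2]$ with variance at least $1$ is the uniform law on $\{0,2\}$. So the law of $g$ converges to it, and the coherence is at least $(2-o(1))/\sqrt d$.

\medskip\noindent\textbf{Geometry for $d\ll k\le d^{3/2}$.} The same convergence gives
\[
\En_{z_0\sqrt d}\to\tfrac12(1+e^{2z_0})=1+\varphi(z_0)+\tfrac12\varphi(z_0)^2 .
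\]
Lemma~\ref{lem:rigid} with $\kappa=z_0$ and $j=2$ yields $\mathrm{RS}(1,2)$ geometry.

\medskip\noindent\textbf{Geometry for $k/d\to\alpha\in(1,2]$.} Put $w=\sqrt{d/\alpha}$ and $X=w\,\mub_c^\top\mub_{c'}=g/\sqrt\alpha$. Then $X\le1+o(1)$ on distinct pairs. Now call an entry, its class and its neuron heavy if $\mu_{ca}^2>d^{-1/4}$. A heavy neuron has just one heavy entry, and its other entries are $O(d^{-3/8})$.

Let $b$ be the number of heavy neurons. Discard exactly $b$ classes, including all heavy ones, and take averages over the remaining $k-b$ classes. Their mean $\bar\mub$ satisfies $\|\bar\mub\|^2=O(d^{-1/2})$. Their mass on the heavy neurons is therefore at most $O(d^{-3/8})\sqrt d\,\|\bar\mub\|=o(1)$.

Consider any subsequence along which $1-b/d\to\delta$, $\E'X\to x$ and $\E'X^2\to y$. Then $x\ge y$, and $(k-b)/d\to\alpha':=\alpha-1+\delta>0$. Write $\xi_a=w\mu_{ca}\mu_{c'a}$. The remaining classes have $\|\mub_c\|_4^4\le d^{-1/4}$, so \eqref{eq:cs} gives
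\begin{equation}\label{eq:chain}
\E'X^2\ge\E'\sum_a\xi_a^2\ge\frac d\alpha\sum_ap_a^2-o(1)\ge\frac{(1-o(1))\,d}{\alpha(d-b)}-o(1).
\end{equation}
Thus $\delta>0$ and $y\ge1/(\alpha\delta)\ge1/2$. By Lemma~\ref{lem:var},
\begin{equation}\label{eq:squeeze}
\frac1{\alpha\delta}-\frac1{\alpha\alpha'}\le y-x^2\le y-y^2\le\frac1{\alpha\delta}-\frac1{\alpha^2\delta^2}.
\end{equation}
Hence $\alpha'\le\alpha\delta^2$. On the other hand, $\alpha'-\alpha\delta=(\alpha-1)(1-\delta)\ge0$. It follows that $\delta=1$. So \eqref{eq:squeeze} is tight, and $x=y=1/\alpha$. Since the subsequence was arbitrary, these limits hold along the whole sequence.

Now \eqref{eq:chain} gives $d\sum_ap_a^2\to1$ and $\E'\sum_a\xi_a(1-\xi_a)\to0$. As $\sum_a\xi_a=X\le1+o(1)$, we get $\E'\sum_a\xi_a^2\one\{|\xi_a-1|>\eta\}\to0$ for every $\eta>0$. Passing to $\E$ adds $O(d^{-1/4})$. Lemma~\ref{lem:flat} therefore provides sets $B_c$.

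Since $(1-o(1))N\le X\le1+o(1)$, we have $N\le1$ for large $d$. Applying \eqref{eq:cs} to the restrictions of the $\mub_c$ to the $B_c$ gives $\E'N\ge1/\alpha-o(1)$. Hence $\E'N\to1/\alpha$ and $\E'|X-N|\to0$. Put $B_c=\emptyset$ for the $o(k)$ discarded classes. Because $X$ is bounded, restoring these classes changes none of the limits. This is $\mathrm{RS}(1/\alpha,1)$ geometry.

\medskip\noindent\textbf{Minimizers.} If $\tau\sqrt d\log n\to0$, then $\tau\log(4kn)=o(1/\sqrt d)$. Since $\rho_+(d,k)\ge1/\sqrt d$, inequality \eqref{eq:coh} gives $\rho(\widehat\M)=(1+o(1))\rho_+(d,k)$. \qed

\end{document}
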